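# How Much Memory Does a Tsetlin Machine Need? – Sharp Thresholds for Pattern Recognition Among Non-informative Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A Tsetlin Machine stores what it learns in small counters, one automaton with $2N$ states for each literal of each clause. Its game was designed to keep the automata from drowning in each other's noise as their number grows. We ask how many non-informative features automata of a given size can withstand. For specificity $s$ and a pattern that predicts the label with probability $\gamma$, the answer is $(\lambda+o(1))^N$, where $\lambda>1$ solves

$$\frac{1+\lambda}{2}\left(1-\frac{1-1/\lambda}{s}\right)^{s\gamma}=1 .$$

Below this threshold, every strict equilibrium pattern survives for exponentially many rounds. Above it, under static label noise, the machine forgets all it knows within a logarithmic number of rounds, and its expected accuracy stays at chance level. At other values of $\gamma$, the same equation gives two more sharp thresholds: one for playing an equilibrium exactly, and one for detecting a useful feature from scratch. Sharpness is proved when the summation target is a large enough multiple of the number of clauses. In that regime we also show that the original algorithm learns balanced noisy conjunctions from a number of examples logarithmic in the dimension.

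## 1 Introduction

Teams of Tsetlin Automata [2] are known to suffer from their own size. In the Goore Game, each automaton needs more states as the team grows [3]. Granmo [1] called this the *vanishing signal-to-noise ratio problem* and introduced the Tsetlin Machine to remove it. The analysis in [1] concerns expected payoffs, however, and lets the number of states tend to infinity for a fixed team. In this paper, we let team and memory grow together and find the point at which the memory runs out.

### 1.1 The Memory of a Tsetlin Automaton

A Tsetlin Automaton is a counter with $2N$ states. In a Tsetlin Machine, the lower half of the states excludes a literal from a clause and the upper half includes it. For a given number of automata, $N$ determines the storage needed during training, which matters in hardware [10].

The simplest way to enlarge the team without changing the task is to append random bits to the input. The Noisy XOR experiment in [1] appends ten. We append $m$, and ask how large $N$ must be.

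### 1.2 State-of-the-art in the Analysis of Tsetlin Machines

Convergence has been proved for the IDENTITY and NOT operators by Zhang et al. [4], and for XOR, AND and OR by Jiao et al. [5, 6]. Belaid et al. [8] treat conjunctions of any length for a modified algorithm whose automata do not interact. Closest to our work, Zhang, Jiao and Granmo [7] extend the analysis to $k$ bits and to noisy training. They show that irrelevant variables do not prevent almost sure convergence.

These results concern an infinite time horizon and a fixed number of features, so they leave the relation between $N$ and $m$ open. Deeper automata are observed to tolerate more noise in [4], and Kadhim et al. [9] study the states of excluded literals empirically.

Outside this literature, error probabilities that decay exponentially in the number of states are classical for a single automaton [2, 11]. Learning with logarithmic dependence on the number of irrelevant features goes back to Littlestone's Winnow [12]. An exponential law is therefore plausible. Its base, however, depends on how the automata interact.

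### 1.3 The Crowding Problem

Here is an informal account of that interaction. Whenever a clause outputs $1$ and is updated, half of its non-informative literals are pushed towards inclusion. If $m$ is large, some of them get there by luck. They then block the clause until they decay.

The non-informative automata thus cap the rate at which the clause can fire. A useful literal also decays, and only firing replenishes it. Once the cap falls below the rate that this literal needs, the pattern is lost. We call this effect *crowding*. The picture resembles constrained population models in adaptive dynamics [13], although we use no results from that field.

### 1.4 Paper Contributions

Let $\lambda(s,\gamma)$ be the root displayed in the abstract. Unless stated otherwise, the summation target $T$ is at least a constant times the number of clauses $n$.

- **Forgetting.** Above $\lambda(s,\gamma)^N$ features, the machine loses its predictive power from any initial state (Theorem 1). Above $\lambda(s,1)^N$, a clause learns nothing for polynomially many rounds, whatever the informative data, $n$ and $T$.
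- **Retention.** Below $\lambda(s,\gamma)^N$, every strict equilibrium pattern of precision $\gamma$ is kept for $e^{\Omega(N)}$ rounds, whatever its length or frequency. A smaller sharp threshold marks where the equilibrium stops being played exactly (Theorem 2).
- **Detection.** For any balanced data, the time needed to pick up an informative literal jumps from logarithmic to at least polynomial at $\lambda(s,\gamma)^N$. Here $\gamma$ is the accuracy of the best single literal (Theorem 3).
- **Learning.** With $O(\log m)$ states, a clause learns a balanced noisy conjunction exactly from $O(\log m)$ examples (Theorem 4).
- **XOR.** Noisy XOR requires $\Omega(m/n)$ examples for every $N$, $s$ and $T$ (Theorem 5).

### 1.5 Paper Organization

Section 2 defines the problem, and Section 3 rewrites the feedback tables as one equation. Section 4 proves the thresholds. Section 5 treats Noisy XOR, and Section 6 concludes with open problems.

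## 2 The Pattern Recognition Problem with Non-informative Features

**Input and Output.** The input is $X=(x_1,\ldots,x_d,z_1,\ldots,z_m)$ and the output is $y\in\{0,1\}$. The distribution of $(x_1,\ldots,x_d,y)$ is arbitrary but fixed, with $p=P(y=1)\in(0,1)$. The $z_k$ are fair bits, independent of each other and of $(x,y)$. We call the literals $x_i,\bar x_i$ *informative* and the literals $z_k,\bar z_k$ *non-informative*. Every round uses a fresh example. The specificity $s>1$ is fixed.

**Patterns.** We study the clauses at which every automaton's action has positive expected payoff in the single-clause game of [1, Section 4]. By Lemma 1 below, this condition takes the following form.

**Definition 1.** A non-empty conjunction $Q$ of informative literals is a *strict equilibrium* if $P(Q=1,\,l=y)>p/s$ for each literal $l$ of $Q$, and $P(Q=1,\,l=y)<p/s$ for every other literal. Its *precision* and *break-even level* are

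$$\gamma=P(y=1\mid Q=1),\qquad \gamma_0=\frac{p}{s\,P(Q=1)} .$$

Applying the definition to a non-informative literal and to a literal of $Q$ gives $\frac12<\gamma_0<\gamma\le1$.

**Asymptotic Conventions.** We compare $m$ with $\mu^N$ for a fixed $\mu>1$, and we take

$$R=N+\ln m$$

to be large. Constants $c,K,\delta>0$ may depend on $s$, $\mu$ and the distribution of $(x,y)$. They do not depend on $m,N,n,T$ or the initial state.

A statement holds *with high probability* (whp) if, for some $\delta>0$, with probability at least $1-e^{-\delta R}$ it holds at all times up to $H=\lfloor e^{\delta R}\rfloor$. Finitely many such statements can be combined by decreasing $\delta$. The letter $\alpha$ denotes a small fixed tolerance, on which $\delta$ may depend.

## 3 The Tsetlin Machine as a System of Counters

### 3.1 Inference and Clause Selection

We analyse Algorithm 1 of [1], without boosting. There are $n/2$ clauses of each polarity. The machine predicts $1$ when the signed sum $v$ of the clause outputs is non-negative. An empty clause outputs $1$ in training and $0$ in classification.

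In each round, a clause is *selected* for feedback with probability $(T-\mathrm{clip}(v,-T,T))/2T$ if $y=1$, and $(T+\mathrm{clip}(v,-T,T))/2T$ if $y=0$. This probability lies between $(1-\eta)/2$ and $(1+\eta)/2$, where

$$\eta=\frac{n}{2T}.$$

We say that $\eta$ is *small* if it is below a suitable positive constant. The single-clause analysis in [1] ignores selection, which corresponds to $\eta\to0$.

We follow one positive clause $C$ inside the machine. The other clauses affect it only through selection. For a negative clause, replace $y$ by $1-y$.

### 3.2 Type I and Type II Feedback in One Equation

The *height* $h_l(t)$ of a literal is its state index after $t$ rounds, minus $N$. It ranges from the *bottom* $1-N$ to the *top* $N$, and the literal is included when $h_l\ge1$. In the *standard start*, all heights are $0$.

Let $F_r=1$ if the clause is selected in round $r$ and outputs $1$. We then say that it *fires*. Let $I_r=1$ if it is selected and $y=1$, so that it receives Type I Feedback. Both variables are $0$ otherwise.

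**Lemma 1.** *Let $\xi_{l,r}$ be independent bits with mean $1/s$. In round $r$, the height of $l$ changes by*

$$\Delta_{l,r}=F_r\,\mathbf 1[l=y]-I_r\,\xi_{l,r},\tag{1}$$

*and is then clipped to $[1-N,N]$.*

*Proof.* Under Type I Feedback with $C=l=1$, the height rises with probability $1-1/s$, so it changes by $1-\xi$. In all other Type I cases it falls with probability $1/s$. Type II Feedback raises it exactly when $C=1$ and $l=0=y$. ∎

The *window* $(u,t]$ consists of rounds $u+1,\ldots,t$. We write $Y(u,t]$ for the sum of a sequence $Y_r$ over the window, or just $Y$ when the window is clear. The sum of $\Delta_{l,r}$ is denoted $W_l$. A *hit* of $l$ is a firing round that begins with $h_l\ge1$. We use two facts about clipping throughout:

- If $l$ is not at the bottom at any time in $(u,t]$, then $h_l(t)\le h_l(u)+W_l$.
- If $l$ has no hit in $(u,t]$, or is not at the top at any time in $(u,t]$, then $h_l(t)\ge h_l(u)+W_l$.

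The *agreement* of $l$ in round $r$ is the probability that $l=y$, given the past and $F_r=1$. Below, $P$ refers to a fresh example with the current clause held fixed. For $\eta\le\frac12$, the bounds on the selection probability give

$$2E[\Delta_{l,r}\mid\text{past}]=P(C=1,\,l=y)-\frac ps\pm2\eta,\qquad \text{agreement}=P(l=y\mid C=1)\pm\eta.\tag{2}$$

We call a conditional mean given the past a *drift*.

### 3.3 Live, Informed and Pinned Clauses

A clause is *live* if it includes fewer than $R$ non-informative literals. If it is not live, those literals are all true with probability at most $2^{-R}$. Hence, whp, they are all true only in rounds that begin at a live time. In particular, whp every firing round begins at a live time. We assume this event from now on.

A clause is *informed* if it is live and some informative literal has positive height. A round is *clean* if it begins with no non-informative literal included.

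In proofs, we sometimes *pin* informative literals. The clause then treats them as permanently included or permanently excluded, while their heights still follow (1). Run on the same randomness, the pinned and the real machine have equal heights until the two versions of the clause give different outputs. Equation (2) and Lemmas 4 and 5 below apply to both versions.

## 4 Theoretical Analysis

We first measure how unlikely it is for a non-informative literal to climb a given distance. We then derive the cap on firing and the thresholds that follow from it.

### 4.1 Drift and Large Deviations

The first lemma is a standard martingale bound.

**Lemma 2.** *Let $Y_r$ and $V_r\in\{0,1\}$ be adapted, with $|Y_r|\le KV_r$ and $E[Y_r\mid\text{past}]\le-cE[V_r\mid\text{past}]$. Put $c'=\min(1/K,c/K^2)$. Given the past at time $u$,*

$$\Pr\big(\sup_t Y(u,t]\ge x\big)\le e^{-c'x}.$$

*Thus whp $Y\le\alpha R$ on all windows. For $O(m)$ such sequences, whp all of them are $O(R)$ on all windows from above.*

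*Proof.* Since $e^w\le1+w+w^2$ for $|w|\le1$, the process $e^{c'Y(u,t]}$ is a supermartingale. Apply the maximal inequality and a union bound. ∎

For $\vartheta\ge0$, define

$$a(\vartheta)=\ln\frac{1+e^\vartheta}{2},\qquad b(\vartheta)=-s\ln\Big(1-\frac{1-e^{-\vartheta}}{s}\Big).$$

The function $a$ is strictly convex and unbounded, while $b$ is concave, increasing and bounded. Both vanish at $0$, with slopes $\frac12$ and $1$. So $a/b$ increases strictly from $\frac12$ to infinity.

**Definition 2.** For $g\in(\frac12,1]$, let $\theta>0$ be the unique solution of $a(\theta)=g\,b(\theta)$, and put $\lambda(s,g)=e^\theta$.

This is the equation in the abstract. The function $\lambda$ is continuous and strictly increasing in $g$. For example, $\lambda(2,1)=2+\sqrt5$. Taylor expansion gives

$$\ln\lambda(s,g)\sim\frac{8\,(g-\frac12)}{3-2/s}\qquad\text{as } g\downarrow\tfrac12 .$$

We also have $\theta>\ln2g$, because $b(\vartheta)\ge1-e^{-\vartheta}$ implies

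$$a(\ln2g)=\ln(g+\tfrac12)<g-\tfrac12\le g\,b(\ln2g).$$

Each $g$ therefore determines three positive constants,

$$\beta=b(\theta),\qquad \nu=a'(\theta)-g\,b'(\theta)<1,\qquad \kappa=\min(\beta,\ \theta-\ln2g).$$

For $F,I,x\ge0$, put

$$G=gF-\frac Is,\qquad \Lambda(\vartheta)=Fa(\vartheta)-\frac Is\,b(\vartheta),\qquad J(F,I,x)=\sup_{\vartheta\ge0}\,\big(\vartheta x-\Lambda(\vartheta)\big).$$

Let $J_\theta$ be the same supremum restricted to $\vartheta\le\theta$. The quantity $G$ is the expected gain of a literal with agreement $g$. The function $\Lambda$ is the log moment generating function of $\mathrm{Bin}(F,\frac12)-\mathrm{Bin}(I,\frac1s)$. Definition 2 links the two through $\Lambda(\theta)=\beta G$.

The function $J$ is convex, lower semicontinuous and homogeneous of degree one. It is finite on the cone $\{I\ge0,\ 0\le x\le F\}$. A finite lower semicontinuous convex function on a polyhedron is continuous there [14, Theorem 10.2], so $J$ is continuous on this cone.

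**Lemma 3.**

1. *If $G\ge0$ and $0\le x\le\max(G,\nu F)$, then $J\le\theta\max(x,\nu F)$.*
2. *For all $F,I,x\ge0$, we have $J_\theta\ge\min(J+\kappa x,\ \theta x)-\beta x$.*

*Proof.* Let $M=\Lambda'(\theta)=\nu F+b'(\theta)G$. At $x=M$ we have $J=\theta M-\beta G$. We first show that

$$J\le(\theta-\kappa)x-\beta(G-x)\qquad\text{if }0\le M\le x\le G.\tag{3}$$

By convexity in $x$, it suffices to check the endpoints. At $x=M$, the inequality follows from $\kappa\le\beta$.

At $x=G\ge M$, the supremum may be restricted to $\vartheta\ge\theta$. There $b\le a/g$, so $\Lambda\ge Ga/g$. Applying $w^g\le1-g+gw$ to $w=e^\vartheta/(2g)$ gives $a(\vartheta)\ge g(\vartheta-\ln2g)$. Hence $J\le G\ln2g\le(\theta-\kappa)G$, which proves (3).

For part 1, suppose first that $x\le M$. Since $\theta b'(\theta)\le\beta$, we get $J\le\theta M-\beta G\le\theta\nu F$. If $x>M$, then $x>\nu F$, so $x\le G$ and (3) gives $J\le\theta x$.

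For part 2, if $x\le M$ then $J_\theta=J$, and we use $\kappa\le\beta$. Otherwise $J_\theta=\theta x-\beta G$. This is at least $\theta x-\beta x$ when $G\le x$. When $G>x$, we have $M\ge0$, and (3) shows that it is at least $J+\kappa x-\beta x$. ∎

### 4.2 Crowding

**Lemma 4.** *For any $n$, $T$ and initial state, whp every window that ends at a live time satisfies*

$$J(F,I,N)\ge\ln m-\alpha R .$$

*From the standard start, such windows beginning at time $0$ also satisfy $J(F,I,1)\ge\ln m-\alpha R$.*

*Proof.* Let $W=\mathrm{Bin}(F,\frac12)-\mathrm{Bin}(I,\frac1s)$, with independent terms. For an integer $x\ge1$, we claim that

$$\Pr(W\ge x)\ge\frac{e^{-J(F,I,x)}}{F+I+1}.\tag{4}$$

We use Darroch's theorem [15]: the mode of a sum of independent Bernoulli variables differs from its mean by less than $1$. The variable $W+I$ is such a sum, and remains one under exponential tilting.

If $EW\le x<F$, tilt so that the mean of $W$ is $x$. Then $x$ is the mode and has tilted probability at least $1/(F+I+1)$. Undoing the tilt gives (4). If $x<EW$, the mode is at least $x$. If $x=F$, then $\Pr(W=x)=e^{-J}$. If $x>F$, then $J=\infty$. So (4) holds in all cases.

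Now take $x=N$, or $x=1$ for the second assertion. Fix a window and a *deterministic* sequence of pairs $(F_r,I_r)$ on it, with $J<\ln m-\alpha R$. Use this sequence in (1) to compute $W_{z_1},\ldots,W_{z_m}$. These are independent copies of $W$.

By (4), the expected number that reach $x$ is at least $A=e^{\alpha R}/(2H+1)$. By the Chernoff bound, at least $A/2$ do so, except with probability $e^{-A/8}$. There are at most $(H+1)^2\,4^H$ windows and sequences. For $\delta\le\alpha/4$, a union bound covers them all, and so it covers the sequence that the machine actually produces.

Each firing round contains fewer than $R$ hits of non-informative literals. So at least $A/2-HR\ge R$ literals have $W\ge x$ and no hit in the window. All of them are included at its end, and the clause is not live then. ∎

### 4.3 Forgetting Above the Threshold

**Lemma 5.** *Let $m\ge\mu^N$ with $\mu>\lambda(s,g)$. Suppose that the informative literal $l$ has agreement at most $g$ in every round. Then whp every live time $t$ with $h_l(t)\ge1$ satisfies $I(0,t]\le K\ln m$. From the standard start, whp there is no such time.*

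*Proof.* Here $R=O(\ln m)$, and $\theta N\le(1-2\varepsilon)\ln m$ for a constant $\varepsilon>0$. Put $B=\lfloor(1-\varepsilon)\ln m/(\theta\nu)\rfloor$. For large $m$,

$$N\le\nu B,\qquad \theta\nu B\le(1-\varepsilon)\ln m.\tag{5}$$

Take $\alpha<1/(2s)$. By Lemma 2 with $V_r=\max(F_r,I_r)$, whp every window satisfies

$$W_l\le G+\alpha(F+I)+\alpha R\le 2F-\frac{I}{2s}+\alpha R.\tag{6}$$

**Short Windows.** Consider a window that ends at a live time and has $F\le B$. For small enough $\alpha$, we claim:

1. $W_l<N$.
2. $W_l<1$ if the window begins at time $0$ in the standard start.
3. $W_l<-\alpha R$ if $F=B$.

Suppose that one of these fails. Set $x=1$ in case 2 and $x=N$ otherwise. In every case $W_l\ge-\alpha R$. So (6) gives $I=O(R)$, and then $G\ge W_l-O(\alpha R)$, with implied constants independent of $\alpha$.

In cases 1 and 2, we have $x\le F$ and $G\ge x-O(\alpha R)$. In case 3, we have $x\le\nu F$ and $G\ge-O(\alpha R)$. Decrease $I$, if necessary, until $G\ge0$. In cases 1 and 2, also replace $x$ by $\min(x,G)$. These changes are $O(\alpha R)$. By Lemma 3(1) and (5), the new triple has $J\le(1-\varepsilon)\ln m$.

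After division by $R$, both triples lie in a fixed compact part of the cone on which $J$ is continuous. For small $\alpha$, the original triple therefore has $J\le(1-\varepsilon/2)\ln m$. This contradicts Lemma 4.

**Long Windows.** Let $t$ be a live time with $h_l(t)\ge1$. Let $u$ be the last earlier time at which $l$ was at the bottom, or $0$ if there is none.

Working from the right, cut $(u,t]$ into $k\ge0$ blocks and an initial piece. Each block begins with a firing round and contains exactly $B$ firings. The initial piece contains fewer. Every piece ends at a live time, so

$$W_l(u,t]<N-k\alpha R.$$

If $l$ was at the bottom at time $u$, then $W_l(u,t]\ge N$, which is impossible. So $l$ has never been at the bottom, and $u=0$.

From the standard start, this gives $W_l(0,t]\ge1$, which contradicts claims 2 and 3. From an arbitrary start, it gives $W_l(0,t]\ge1-N$, so $k\le2/\alpha$. Then $F(0,t]=O(\ln m)$, and (6) gives $I(0,t]=O(\ln m)$. ∎

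**Theorem 1.** *Let $\gamma\in(\frac12,1]$ satisfy $P(y=\omega\mid X)\le\gamma$ for all $X$ and $\omega\in\{0,1\}$. Let $m\ge\mu^N$ with $\mu>\lambda(s,\gamma)$.*

*(a) Suppose that $\eta$ is small. From any initial state and at every time $t\ge K\ln m$, each clause is informed with probability at most $m^{-\delta}$. The expected accuracy of the machine at time $t$ is at most*

$$\max(p,1-p)+n\,m^{-\delta}.$$

*(b) If $\mu>\lambda(s,1)$, part (a) only requires $\eta\le\eta_0$ for a fixed $\eta_0<1$. Moreover, for every $n$ and $T$, each clause is whp never informed from the standard start.*

*Proof.* The clause output is a function of $X$, so $P(l=y\mid C=1)\le\gamma$ for every literal. By (2), Lemma 5 applies with a fixed $g\ge\min(1,\gamma+\eta)$ such that $\lambda(s,g)<\mu$. If $\mu>\lambda(s,1)$, it applies with $g=1$ for every $\eta$. This proves the last assertion.

For the others, restart the Markov chain at time $t-\lceil K\ln m\rceil$. Each round has $I_r=1$ with probability at least $p(1-\eta)/2$. For large $K$, the number of such rounds up to time $t$ exceeds the bound of Lemma 5, except with probability $m^{-\Omega(1)}$. A union bound over the $2d$ informative literals bounds the probability of being informed.

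Suppose that no clause is informed. Setting the output of every non-live clause to $0$ changes the prediction with probability at most $n2^{-R}$. The resulting prediction depends only on the $z_k$, so it is independent of $y$. Decreasing $\delta$ gives the bound on accuracy. ∎

**Remark 1.** The hypothesis on $\gamma$ covers the static noise model of [1], and every distribution satisfies it with $\gamma=1$. Part (b) shows that when eventual convergence does occur above $\lambda(s,1)^N$, it takes at least $m^\delta$ rounds.

### 4.4 Retention of Nash Equilibria Below the Threshold

For the converse, we show that a non-informative literal becomes included only after a period in which useful literals have gained. We must also bound their losses *within* that period, since a literal at the top cannot store gains.

Let $z$ be a non-informative literal and $\vartheta\ge0$. Consider the factor

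$$\exp\Big(\vartheta\Delta_{z,r}-F_r\,a(\vartheta)+\frac{I_r}{s}\,b(\vartheta)-2\eta F_r\Big).\tag{7}$$

Averaging over $\xi_{z,r}$ cancels the term with $b$, so the factor has mean $1$ given $F_r=0$. If $P(z=y\mid C=1)\le\frac12$, then (2) bounds its mean given $F_r=1$ by $(1+2\eta)e^{-2\eta}\le1$.

**Lemma 6.** *Pin the informative part of the clause to a strict equilibrium $Q$, and start all non-informative literals at the bottom. Let $m\le\mu^N$ with $\mu<\lambda(s,g)$, and let $\eta$ be small. Put $c_1=\min(\kappa,\theta-\ln\mu)/(2\beta)$. Then whp, whenever a non-informative literal is included at time $t$, there is $u<t$ such that*

$$G(u,t]\ge c_1N\qquad\text{and}\qquad G(w,t]\ge-(1-c_1)N\quad\text{for all }w\in[u,t].$$

*Proof.* Here $R=O(N)$. Every non-informative literal $z$ satisfies $P(C=1,z=y)\le P(Q=1)/2<p/s$. By (2), its drift is at most $-2c$ for a constant $c>0$. Applying Lemma 2 to $\Delta_{z,r}+c$ gives two facts, both whp.

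First, every window with $W_z\ge0$ for some $z$ has length at most $K_0R$.

Second, if $z$ is hit in round $r$ and $W_z(r,t]\ge-1$, then $t-r+1\le\alpha R$. To see this, apply Lemma 2 conditionally after each hit. A clause with $k$ non-informative literals produces at most $k2^{-k}\le\frac12$ such hits per round in expectation. The union bound therefore costs only a factor $H$.

**The Climb.** Let $z$ be included at time $t$, and let $u$ be its last earlier time at the bottom. If $z$ has no hit in $(u,t]$, put $t'=t$. Otherwise, let $t'+1$ be its first hit there.

Without a hit, the height cannot rise above $1$. So $h_z\le1$ on $[u,t']$, we have $h_z(t')=1$, and no clipping occurs in $(u,t']$. Consequently,

$$W_z(u,t']=N,\qquad W_z(w,t']\ge0\quad\text{for }w\in[u,t'].\tag{8}$$

The first fact gives $t'-u\le K_0R$. If $t'<t$, then $h_z(t'+1)\le2$, and the second fact gives $t-t'\le\alpha R$.

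**Two Tilts.** Fix $z$, times $u\le w$, and $\vartheta\in[0,\theta]$. Multiply the factors (7) from round $u+1$ onwards, using $\vartheta$ up to round $w$ and $\theta$ afterwards. Set the product to zero at the first hit of $z$.

This product is a supermartingale. Indeed, if $z$ is excluded, then $P(z=y\mid C=1)$ equals $\frac12$ when $\bar z$ is also excluded, and $1-\gamma<\frac12$ when $\bar z$ is included. If $z$ is included, only outcomes with $F_r=0$ contribute.

Apply the maximal inequality, with a union bound over $z$, $u$, $w$ and a grid of values of $\vartheta$ with mesh $1/R$. Whp all the products stay below $me^{\alpha R}$.

Now evaluate at $t'$, and take $2\eta K_0\le\alpha$. By (8), $\vartheta W_z(u,w]+\theta W_z(w,t']\ge\vartheta N$. Rounding $\vartheta$ to the grid changes the exponent by $O(1)$. Optimising over $\vartheta$ gives

$$\beta\,G(w,t']\ \ge\ J_\theta\big(F(u,w],\,I(u,w],\,N\big)-\ln m-3\alpha R.\tag{9}$$

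**Using Crowding.** For $w=u$ we have $J_\theta=\theta N$, so (9) gives $\beta G(u,t']\ge2c_1\beta N-3\alpha R$. If the clause is live at time $w$, then Lemma 4 and Lemma 3(2) turn (9) into

$$\beta\,G(w,t']\ge-\beta N+2c_1\beta N-4\alpha R .$$

For any other $w\le t'$, move back to the last time $w'\in[u,w]$ that is live or equals $u$. There is at most one firing in $(w',w]$, so $G(w,t']\ge G(w',t']-1$.

Finally, $G$ changes by at most $\alpha R$ over any part of $(t',t]$. Choosing $\alpha$ small proves both inequalities. ∎

We need one more consequence of Lemma 2. Suppose that $P(l=y\mid C=1)\ge\gamma>g$ in every round, and fix $\sigma>0$ with $(1+\sigma)g\le\gamma$. By (2), twice the drift of $\Delta_{l,r}-(1+\sigma)G_r$ is at least $\sigma p/s-O(\eta)$. For small $\eta$, whp all windows therefore satisfy

$$W_l(u,t]\ge(1+\sigma)\,G(u,t]+c\,(t-u)-\alpha R.\tag{10}$$

**Theorem 2.** *Let $Q$ be a strict equilibrium with precision $\gamma$ and break-even level $\gamma_0$, and let $\eta$ be small. Start a clause with the literals of $Q$ at the top and all others at the bottom.*

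*(a) If $m\le\mu^N$ with $\mu<\lambda(s,\gamma)$, then whp the informative literals of the clause remain exactly those of $Q$.*

*(b) If $m\le\mu^N$ with $\mu<\lambda(s,\gamma_0)$, then whp the clause remains exactly $Q$.*

*(c) If $m\ge\mu^N$ with $\mu>\lambda(s,\gamma_0)$, then whp the clause never equals $Q$ for $K\ln m$ consecutive rounds.*

*Proof.* (a) Pin the informative part to $Q$. It suffices to show that no informative automaton changes action. Literals outside $Q$ have drift at most $-c$, so by Lemma 2 the informative ones never climb $N$ steps.

Choose $g\in(\gamma_0,\gamma)$ with $\mu<\lambda(s,g)$. In a clean round, twice the drift of $G_r$ is at least $gP(Q=1)-p/s-2\eta>0$. So whp $G\ge-\alpha R$ on every window of clean rounds. We prove by induction on $t$ that

$$G(w,t]\ge-(1-c_1)N-\alpha R-1\qquad\text{for all }w\le t.\tag{11}$$

Let $t_1\le t$ be the last time at which a non-informative literal is included. If there is none, or if $t_1<w$, then every round of $(w,t]$ is clean. Otherwise $G(t_1,t]\ge-\alpha R-1$, and we take the time $u$ that Lemma 6 provides for $t_1$. If $w\ge u$, the second inequality of that lemma gives (11). If $w<u$, its first inequality gives $G(u,t]\ge0$. Then $G(w,t]\ge G(w,u]$, and the induction hypothesis applies.

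Each literal $l$ of $Q$ has $P(l=y\mid C=1)=\gamma$. Take $\sigma\le c_1/2$ and $\alpha$ small. Then (10) and (11) give $W_l\ge1-N$ on every window. Applying this from the last time at which $l$ was at the top shows that $h_l\ge1$ throughout.

(b) By (a), we may again use the pinned clause. Choose $g<\gamma_0$ with $\mu<\lambda(s,g)$. Now $G_r$ has drift at most $-c$ in every round, so whp $G<c_1N$ on all windows. By Lemma 6, no non-informative literal is ever included.

(c) Choose $g\in(\gamma_0,1]$ with $\lambda(s,g)<\mu$, and define $B$ as in (5). By Lemma 2, whp $G(u,t]\ge c(t-u)-\alpha R$ on all windows during which the clause equals $Q$. Since $F\ge G$, a stretch of $K\ln m$ such rounds contains a window with exactly $B$ firings that ends at a live time. This window has $G\ge cB-\alpha R\ge0$. Lemma 3(1) and (5) give $J(F,I,N)\le(1-\varepsilon)\ln m$, which contradicts Lemma 4. ∎

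**Remark 2.** Under static noise $1-\gamma$, a strict equilibrium that lies inside its own class has precision $\gamma$. Theorems 1(a) and 2(a) then match. All these patterns are lost at the same threshold.

**Remark 3.** Between $\lambda(s,\gamma_0)^N$ and $\lambda(s,\gamma)^N$, the automata keep leaving the Nash equilibrium, yet the pattern survives. By (11), the clause also keeps firing at a constant rate. An analysis of expected payoffs at the equilibrium does not reveal this phase.

### 4.5 Detection from the Standard Start

**Theorem 3.** *Let $p=\frac12$, let $\gamma=\max_l P(l=y)>\frac12$, and let $\eta$ be small. Let $\tau$ be the first time at which a given clause is informed, from the standard start.*

*(a) If $m\ge\mu^N$ with $\mu>\lambda(s,\gamma)$, then $\tau>m^\delta$ with probability at least $1-m^{-\delta}$.*

*(b) If $m\le\mu^N$ with $\mu<\lambda(s,\gamma)$, then $\tau\le KN$ with probability at least $1-e^{-\delta N}$.*

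*Proof.* Pin all informative literals as excluded. Whp this does not change the run up to time $\tau$. The clause now depends only on the $z_k$. So $P(l=y\mid C=1)$ equals $P(l=y)$ for informative literals and $\frac12$ for the others. Part (a) follows from (2) and Lemma 5.

For (b), choose $g<\gamma$ with $\mu<\lambda(s,g)$. We consider times up to $KN$, where $K$ is chosen below independently of $\eta$, and we take $2\eta K\le\alpha$. Products of the factors (7) are now supermartingales even across hits. With $\vartheta=\theta$, whp every non-informative $z$ and every window satisfy

$$\beta G\ge\theta W_z-\ln m-2\alpha R .$$

Suppose that $z$ is included at time $t_1$. If it was last at the bottom at time $u$, then $W_z(u,t_1]\ge N$, so $G(u,t_1]\ge cN$. If it was never at the bottom, then $W_z(0,t_1]\ge1$, so $G(0,t_1]\ge-2R/\beta$.

In clean rounds the clause outputs $1$, so twice the drift of $G_r$ is at least $g-1/(2s)-2\eta>0$. Hence whp $G\ge-\alpha R$ on clean windows.

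Given $t$, go back to the last time $t_1\le t$ at which a non-informative literal is included, if there is one. The bounds above show that either $G(0,t]\ge-2R/\beta-\alpha R-1$, or $G(0,t]\ge G(0,u]$ for some $u<t$. By induction, $G(0,t]\ge-K_1N$, with $K_1$ independent of $K$.

Apply (10) to a literal with $P(l=y)=\gamma$. For a large enough integer $K$, we get $W_l(0,KN]\ge2$. If $l$ had no hit, its height would be both at least $2$ and at most $1$. So it has a hit, and the clause is informed at the start of that round. ∎

### 4.6 Learning Conjunctions from Logarithmically Many Examples

With a larger constant in the memory, we can follow a clause from the standard start all the way to its equilibrium.

**Theorem 4.** *Let $Q=x_1\wedge\cdots\wedge x_d$, where the $x_i$ have any joint distribution with $P(Q=1)=\frac12$ and $P(x_i=0)>0$ for all $i$. Let $y$ be $Q$, flipped independently with probability $1-\gamma$. Suppose that $1/\gamma<s<2$, that $\eta$ is small, and that $N\ge K\ln m$. From the standard start, with probability at least $1-m^{-\delta}$, a given positive clause equals $Q$ at all times between $K\ln m$ and $m$.*

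*Proof.* Pin the literals $\bar x_i$ as excluded. Write $A_l=P(C=1,l=y)$, so that twice the drift of $l$ is $A_l-1/(2s)\pm2\eta$.

**Drifts.** Let $S$ be the event that all included $x_i$ are true. It contains the event $Q=1$, so

$$P(S,\,y=1)=\tfrac12P(S)+(\gamma-\tfrac12)(1-P(S)),$$
$$P(S,\,x_i=y)=P(S,\,y=1)+(2\gamma-1)\,P(S,\,x_i=0).$$

Put $\sigma=(2\gamma-1)\min_iP(x_i=0)$. Since $1-P(S)+P(S,x_i=0)\ge P(x_i=0)$, we obtain

$$A_{x_i}\ge\tfrac{1+\sigma}{2}P(C=1),\qquad A_{x_i}\ge P(C=1,y=1)\ge\tfrac12P(C=1).$$

An excluded non-informative literal $z$ has $A_z\le\frac12P(C=1)$. An included one has $A_z=P(C=1,y=1)\le\frac14$. In both cases $A_{x_i}-(1+\sigma)A_z\ge-\sigma/4$. As $s<2$, the drift of $\Delta_{x_i}-(1+\sigma)\Delta_z$ is bounded below by a positive constant.

In clean rounds, $A_{x_i}\ge\gamma/2>1/(2s)$. When all of $Q$ is included, every literal outside $Q$ has $A_l\le\frac14<1/(2s)$.

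By Lemma 2, there are $c\in(0,1]$ and $D=O(\ln m)$ such that, with probability at least $1-1/m$, all windows up to time $m$ satisfy:

1. $W_{x_i}\ge(1+\sigma)W_z+c(t-u)-D$ for all $i$ and all non-informative $z$.
2. $W_{x_i}\ge c(t-u)-D$ if every round after the first is clean.
3. $W_l\le D-c(t-u)$ for all $l$ outside $Q$, if every round begins with all of $Q$ included.

**Including the Pattern.** Put $t_0=\lceil(2D+1)/c\rceil$ and $t_1=t_0+\lceil(t_0+D)/c\rceil$. Choose $K$ so that $K\ln m\ge t_1+2$. Then no clipping occurs up to time $t_1$.

For $t\le t_1$, let $u\le t$ be the last time at which a non-informative literal is included, or $0$ if there is none. Property 1 on $(0,u]$ and property 2 on $(u,t]$ give $h_{x_i}(t)\ge ct-2D$. So all of $Q$ is included throughout $[t_0,t_1]$, and $h_{x_i}(t_1)\ge D+1$.

**Excluding the Rest.** We show by induction that the included literals are exactly those of $Q$ for $t_1\le t\le m$. For $l$ outside $Q$, apply property 3 from $t_0$ or from its last later visit to the bottom:

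$$h_l(t)\le\max\big(t_0+D-c(t-t_0),\ 1-N+D\big)\le0 .$$

For $x_i$, apply property 2 from $t_1$ or from its last later visit to the top:

$$h_{x_i}(t)\ge\min(h_{x_i}(t_1),N)-D\ge1 .$$

**Removing the Pins.** From time $t_1$ on, the literals $\bar x_i$ have non-positive heights. Before that, the clause evolves as it would with $N=t_1+2=O(\ln m)$, and for this value $m\ge\mu^N$ with a constant $\mu>1$. Choose $g>\frac12$ with $\lambda(s,g)<\mu$. Each $\bar x_i$ has agreement at most $\frac12+\eta\le g$. By Lemma 5, whp its height is never positive at a live time before $t_1$. The pinned and real runs therefore coincide. ∎

**Remark 4.** For $d=1$, the theorem applies to both polarities, so for $n\le m^{\delta/2}$ the whole machine becomes Bayes optimal. The order $\log m$ is then optimal for the memory by Theorem 1. It is also optimal for the number of examples: after $\frac12\log_2m$ rounds, about $\sqrt m$ of the $z_k$ have equalled $x_1$ in every example.

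## 5 The Noisy XOR Problem with Non-informative Features

Let $x_1,x_2$ be independent fair bits, and let $y$ be their XOR, flipped with probability $1-\gamma$. Each of the four sub-patterns has probability $\frac14$. By Definition 1, it is a strict equilibrium for its polarity exactly when $2/\gamma<s<4$, and its break-even level is $2/s$.

The values used in [1] are $\gamma=0.6$ and $s=3.9$, which lie in this range. Solving the equation of Definition 2 gives $\lambda(3.9,\,2/3.9)\approx1.042$ and $\lambda(3.9,\,0.6)\approx1.346$. Table 1 lists the consequences for a machine started in the correct solution.

| Non-informative features | Behaviour | Source |
|---|---|---|
| $m\le1.04^N$ | Clauses stay exact for $e^{\Omega(N)}$ rounds | Theorem 2(b) |
| $1.05^N\le m\le1.34^N$ | Sub-patterns are kept, while extra literals keep appearing | Theorem 2(a), (c) |
| $m\ge1.35^N$ | Accuracy is at most $\frac12+o(1)$ after $O(\log m)$ rounds | Theorem 1(a) |

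*Table 1: The three phases for large $N$, fixed $n$ and small $\eta$. These are asymptotic statements, and the small experiment in [1] lies outside their scope.*

Finding this solution is a separate matter, because no single literal is correlated with the label. A symmetry argument shows that more memory cannot give XOR the speed of Theorem 4.

**Theorem 5.** *Suppose that each $x_i$, taken alone, is a fair bit independent of $y$. For all $N,s,n,T$, the expected accuracy after $t$ rounds from the standard start is at most*

$$\max(p,1-p)+\frac{d\,n\,(t+1)}{m+1}.$$

*Proof.* Use example $t+1$ as the test example. Pin all informative literals of all clauses as excluded. Let $E_i$ be the event that, in one of the first $t+1$ rounds, some pinned clause outputs $1$ while $x_i$ or $\bar x_i$ has positive height in it. Outside $\bigcup_iE_i$, the real and pinned machines make the same prediction. The pinned prediction is independent of the test label.

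To bound $\Pr(E_i)$, unpin only the feature $x_i$. The resulting machine sees $m+1$ independent fair bits that are independent of $y$, and it treats them symmetrically.

Call a feature *critical* for a clause and a round if the clause includes one of its literals and all included literals of other features are true. A clause involving $k$ features has at most $k2^{1-k}\le1$ critical features in expectation. By symmetry, $x_i$ is critical for a given clause and round with probability at most $1/(m+1)$.

This machine agrees with the fully pinned one until the first round that witnesses $E_i$, and $x_i$ is critical in that round. Hence $\Pr(E_i)\le n(t+1)/(m+1)$. ∎

## 6 Conclusion and Further Work

We asked how many non-informative features a Tsetlin Machine can withstand. The answer is exponential in the number of states, and one function $\lambda$ gives the base for exact play, for retention and for detection. The vanishing signal-to-noise ratio problem thus persists in a mild form. No fixed memory suffices, but a pattern of precision $\gamma$ is retained once $N$ exceeds $\ln m/\ln\lambda(s,\gamma)$ by any fixed factor greater than one. This amounts to $\log_2\log_2m+O(1)$ bits per automaton.

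The sharp constants are proved for small $n/T$, fresh examples and independent fair non-informative bits. When the clause sum can approach $T$, selection changes the agreement of the literals. There we have the bound of Theorem 1(b), but no matching result. Boosted feedback, sparse features and clause size constraints alter the dynamics and call for their own analysis.

Finally, we have not proved an upper bound to match Theorem 5. Whether a fixed number of clauses can find Noisy XOR from $m^{1+o(1)}$ examples, and with how much memory, is left open.
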